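# Overrelaxation of Preconditioned SOR Iterative Methods for Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Ndanusa and Adeboye precondition $Ax=b$ by $I+S$, with $S$ built from the first column and the superdiagonal of $A$. They obtain two forms of the SOR iteration and analyse them for $\omega\le1$. This paper asks what remains of the Ostrowski–Reich interval $0<\omega<2$ when $A$ is symmetric positive definite. With the superdiagonal part alone, the first form converges for all such matrices if and only if $0<\omega\le(1+\sqrt5)/2$, and the second if and only if $\omega=1$. With the whole preconditioner, no $\omega$ works for all such matrices. On Stieltjes matrices, the second form with the whole preconditioner always converges if and only if $0<\omega\le1$, although each part separately tolerates overrelaxation. The first form converges on every Stieltjes matrix for $0<\omega\le5/4$, and this constant cannot be raised beyond $16/9$.

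**Keywords** Spectral radius, Preconditioner, Overrelaxation, Ostrowski–Reich theorem, Stieltjes matrix

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U\in\mathbb R^{n\times n},\tag{1}$$

with $L$ strictly lower and $U$ strictly upper triangular. The SOR method has the iteration matrix $(I-\omega L)^{-1}[(1-\omega)I+\omega U]$. If $A$ is symmetric positive definite (SPD), the Ostrowski–Reich theorem says that it converges exactly for $0<\omega<2$ [1–3].

Preconditioners $I+S$ were formed from the first column of $A$ by Milaszewicz [4] ($S=C$) and from its superdiagonal by Gunawardena, Jain and Snyder [5] ($S=T$). Ndanusa and Adeboye [6] take $S=C+T$ and define two iteration matrices. The first, $G_1$, divides by the old diagonal, and the second, $G_2$, by the new one. The second is the faster in all their experiments.

The comparison theorems of [6], like those of [7, 8], concern $L$-matrices and $\omega\le1$. The classical $H$-matrix theorem [9] extends the convergence of $G_2$ to $\omega<2/(1+\rho(|J|))$, where $J$ is the preconditioned Jacobi matrix and $\rho(|J|)<1$. This endpoint has infimum $1$ even over Stieltjes matrices, that is, SPD matrices with nonpositive off-diagonal entries. The Ostrowski–Reich theorem does not apply, because preconditioning destroys symmetry.

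Call $\omega>0$ *safe* for a class if the iteration converges for every matrix of the class, of every order. Table 1 gives the results, with $\varphi=(1+\sqrt5)/2$.

**Table 1.** The sets of safe $\omega$

| $S$ | Form | SPD matrices | Stieltjes matrices |
|---|---|---|---|
| $C$ | $G_1,G_2$ | $(0,2)$ | $(0,2)$ |
| $T$ | $G_1$ | $(0,\varphi]$ | between $(0,\varphi]$ and $(0,16/9]$ |
| $T$ | $G_2$ | $\{1\}$ | between $(0,4-2\sqrt2)$ and $(0,4/3]$ |
| $C+T$ | $G_1$ | empty | between $(0,5/4]$ and $(0,16/9]$ |
| $C+T$ | $G_2$ | empty | $(0,1]$ |

The SPD column is exact, while three Stieltjes entries are only two-sided bounds. The first row is elementary, and convergence on Stieltjes matrices for $\omega\le1$ is known. At $\omega=1$ the third row is a multiplicative Schwarz method on overlapping pairs of unknowns, so its convergence also follows from the theory in [10]. The other statements appear to be new. A related failure of energy-norm contraction, for restricted additive Schwarz, is shown in [11].

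## 2. Materials and Methods

Throughout, $A$ is real symmetric with unit diagonal and $n\ge2$. Let $C$ have entries $-a_{k1}$ in positions $(k,1)$, $k\ge2$, and let $T$ have entries $-a_{k,k+1}$ in positions $(k,k+1)$. Their other entries are zero. For $S\in\{C,T,C+T\}$ put

$$P=I+S,\qquad c_k=S_{k1},\qquad t_k=S_{k,k+1},\qquad t_n=0,\qquad u=1/\omega .$$

Split $\bar A=PA=\bar D-\bar L-\bar U$ into diagonal and strictly triangular parts. The diagonal entries are $\bar d_k=1-c_k^2-t_k^2$. Both iteration matrices of [6] can be written as

$$G=I-(\Omega-\bar L)^{-1}PA,\qquad \Omega=\operatorname{diag}(u_k),\tag{2}$$

with $u_k=u$ for $G_1$ and $u_k=u\bar d_k$ for $G_2$. As in [6], $G_2$ is considered only when all $\bar d_k>0$.

Let $S=T$ or $S=C+T$, and follow one sweep from an error $e\in\mathbb C^n$, whose residual is $r=-Ae$. Step $k$ adds $\delta_k$ to component $k$. Let $p_k$, $q_k$ and $\psi_k$ be components $k$, $k+1$ and $1$ of the current residual just before this step, and put $q_n=p_{n+1}=0$. Then

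$$u_k\delta_k=p_k+t_kq_k+c_k\psi_k,\qquad p_{k+1}=q_k+t_k\delta_k.\tag{3}$$

With $\|e\|_A^2=e^*Ae$, one has

$$\|e\|_A^2-\|Ge\|_A^2=\sum_kE_k,\qquad E_k=2\operatorname{Re}(\delta_k^*p_k)-|\delta_k|^2.\tag{4}$$

For $S=T$, the matrix $TL$ is lower triangular with diagonal entries $t_k^2$. Hence $\bar L=PL-\operatorname{diag}(t_k^2)$, and

$$G=I-M^{-1}A,\qquad M=P^{-1}W-L,\qquad W=\operatorname{diag}(u_k+t_k^2).\tag{5}$$

In this case define, for real $x$,

$$F_A(x)=2\eta^TWx-x^Tx,\qquad \eta_1=x_1,\quad \eta_{k+1}=x_{k+1}-t_k\eta_k.\tag{6}$$

Since $P^T\eta=x$, this equals $x^T(M+M^T-A)x$, the quadratic form of the classical Householder–John convergence criterion.

## 3. Convergence Analysis

Three lemmas are needed. The second modifies the energy argument of [1, 2] by a telescoping term.

**Lemma 3.1** (Varga [3], Berman and Plemmons [9]):

i. For a Stieltjes matrix $A$ there is $v>0$ with $Av>0$.

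ii. Suppose $B$ has nonpositive off-diagonal entries and $Bv>0$ for some $v>0$. Then $B$ is nonsingular with positive diagonal, and $\rho(M^{-1}N)<1$ whenever $B=M-N$, $M^{-1}\ge0$ and $N\ge0$.

If $A$ is Stieltjes, then $\bar A=I-(L+U-S)-S(L+U)$ has nonpositive off-diagonal entries, and $\bar Av=PAv>0$. Thus $G_1$ and $G_2$ converge for $0<\omega\le1$.

**Lemma 3.2:** Let $S=T$ or $S=C+T$, and put $\gamma=u^2+u-1$. Then

$$(1+u)\big(\|e\|_A^2-\|G_1e\|_A^2\big)=|p_1|^2+\sum_k\Big[(\gamma+t_k^2)|\delta_k|^2+|q_k|^2-|t_kq_k+c_k\psi_k|^2-2c_k\operatorname{Re}(\delta_k^*\psi_k)\Big].\tag{7}$$

**Proof**

Put $y=t_kq_k+c_k\psi_k$, so that $p_k=u\delta_k-y$. By (3) and (4),

$$E_k=(2u-1)|\delta_k|^2-2\operatorname{Re}(\delta_k^*y),$$

$$|p_{k+1}|^2-|p_k|^2=(t_k^2-u^2)|\delta_k|^2+|q_k|^2-|y|^2+2\operatorname{Re}\big(\delta_k^*(t_kq_k+uy)\big).$$

Since $(1+u)(2u-1)-u^2=\gamma$, the $k$th bracket in (7) equals $(1+u)E_k+|p_{k+1}|^2-|p_k|^2$. Summing over $k$ gives (7). ∎

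**Lemma 3.3:** Let $S=T$, and fix $\omega$ and one of the two forms. Let $A_0$ be positive semidefinite with unit diagonal and all $u_k>0$. Suppose $A_0x=0$ and $F_{A_0}(x)<0$. Then $G$ has a real eigenvalue greater than $1$ for some SPD matrix with unit diagonal. If $\ker A_0$ is one-dimensional, $(1-\varepsilon)A_0+\varepsilon I$ is such a matrix for all small $\varepsilon>0$.

**Proof**

First let the kernel be one-dimensional. Then $\operatorname{adj}A_0$ is a positive multiple of $xx^T$. The function $\det(A_0+\mu M)$ vanishes at $\mu=0$, and its derivative there is a positive multiple of $2x^TMx=F_{A_0}(x)$. It is therefore negative at some $\mu_0>0$.

Take $A=(1-\varepsilon)A_0+\varepsilon I$, with its own matrix $M$. For small $\varepsilon$, the determinant $\det(A+\mu M)$ is positive at $0$ and negative at $\mu_0$. A root $\mu$ between them gives the eigenvalue $1+\mu$ of $G$.

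In general, replace $A_0$ by $D(A_0+\varepsilon\Pi)D$, where $\Pi$ is the orthogonal projector onto $x^\perp$ and the positive diagonal matrix $D$ restores the unit diagonal. The new kernel is spanned by $D^{-1}x$, on which $F$ is still negative for small $\varepsilon$. ∎

**Theorem 3.1:** Let $S=T$.

(i) $\rho(G_1)<1$ for every SPD matrix if and only if $0<\omega\le\varphi$.

(ii) $\rho(G_2)<1$ for every SPD matrix if and only if $\omega=1$.

For these values of $\omega$, each sweep is a strict contraction in $\|\cdot\|_A$.

**Proof**

For an SPD matrix, $|t_k|<1$. If $\omega\le\varphi$ then $\gamma\ge0$, and the right side of (7) is

$$|p_1|^2+\sum_k\big[(\gamma+t_k^2)|\delta_k|^2+(1-t_k^2)|q_k|^2\big]\ge0.$$

If this vanishes, then $p_1$, all $q_k$ and all $t_k\delta_k$ vanish. By (3), all $p_k$ and hence all $\delta_k$ vanish. Thus $PAe=0$, and $e=0$.

For $G_2$ with $\omega=1$, (3) gives $\delta_k=p_k+t_kp_{k+1}$. Hence $E_k=|p_k|^2-t_k^2|p_{k+1}|^2$ and

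$$\sum_kE_k=|p_1|^2+\sum_k(1-t_k^2)|p_{k+1}|^2,$$

which is again positive unless $e=0$.

For necessity, let $K$ be positive semidefinite of order $N$ with unit diagonal, let $y\in\mathbb R^N$, and put

$$A_0=\begin{pmatrix}K&0&K\\0&1&0\\K&0&K\end{pmatrix},\qquad x=\begin{pmatrix}y\\0\\-y\end{pmatrix}.$$

Then $A_0$ is positive semidefinite, $A_0x=0$ and $F_{A_0}(x)=2F_K(y)$. By Lemma 3.3 it suffices to make $F_K(y)$ negative.

For $G_1$, let every entry of $K$ be $1$. Then $t_k=-1$ for $k<N$, and $\eta_k=y_1+\dots+y_k$. From $2\eta^Ty=\eta_N^2+y^Ty$ one obtains

$$F_K(y)=(1+u)\eta_N^2+u\,y^Ty-2\eta_Ny_N .$$

Choose $y_N=\omega$ and $y_k=(1-\omega)/(N-1)$ for $k<N$. Then

$$F_K(y)=1+\frac1\omega-\omega+\frac{(\omega-1)^2}{\omega(N-1)},$$

which is negative for large $N$ whenever $\omega>\varphi$.

For $G_2$, let $N=2$ and $t_1=t\in(0,1)$. In the variables $\eta$,

$$F_K=(2u-1)(1-t^2)\eta_1^2+2(u-1)t\,\eta_1\eta_2+(2u-1)\eta_2^2.$$

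If $u\ne1$, this form is indefinite for $t$ close to $1$. ∎

**Theorem 3.2:**

(i) For $S=C$ and any SPD matrix, each form converges if and only if $0<\omega<2$.

(ii) For $S=C+T$ there is an SPD matrix of order $5$, with all $\bar d_k>0$, for which both forms diverge for every $\omega>0$.

**Proof**

(i) The matrix $\bar A$ is block upper triangular. Its diagonal blocks are $1$ and the SPD Schur complement $\tilde A$ of $a_{11}$. So $G$ has the eigenvalue $1-\omega$, and its other eigenvalues are those of coordinate relaxation on $\tilde A$ with factors $\omega\bar d_k$ or $\omega$. For $0<\omega<2$ these factors lie in $(0,2)$, so every nonzero step decreases the $\tilde A$-norm of the error. A sweep with no nonzero step has zero error.

(ii) Let all off-diagonal entries be $2/3$. Then $A$ is SPD and $\bar d_k\ge1/9$. The only cycles in the graph of $S$ are $1\to2\to\dots\to k\to1$, so

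$$\det P=1-\sum_{k=2}^5(2/3)^k=-17/243.$$

By (2), $\det(I-G)=\det P\det A/\prod_ku_k<0$. Hence $G$ has a real eigenvalue greater than $1$. ∎

The whole preconditioner therefore needs a further hypothesis, and the natural one is the sign condition of [6].

**Theorem 3.3:** Let $S=C+T$. Then $\rho(G_2)<1$ for every Stieltjes matrix if and only if $0<\omega\le1$. For each $\omega>1$ there is an irreducible Stieltjes matrix of order $5$ with $\rho(G_2)>1$.

**Proof**

Sufficiency was noted after Lemma 3.1. For $0<s<1$ put $d=1-s^2$ and $\varepsilon=sd$, and take

$$A=\begin{pmatrix}1&0&-s&0&-\varepsilon\\0&1&0&0&0\\-s&0&1&0&0\\0&0&0&1&-s\\-\varepsilon&0&0&-s&1\end{pmatrix},\qquad
\bar A=\begin{pmatrix}1&0&-s&0&-\varepsilon\\0&1&0&0&0\\0&0&d&0&-s\varepsilon\\-s\varepsilon&0&0&d&0\\0&0&-s\varepsilon&-s&1-\varepsilon^2\end{pmatrix}.\tag{8}$$

Eliminating unknowns $2,3,4$ from $A$ leaves a matrix of order $2$ with diagonal entries $d$ and off-diagonal entries $-\varepsilon$. Since $\varepsilon<d$, the matrix $A$ is Stieltjes.

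Put $\alpha=u\lambda+1-u$. The eigenvalues $\lambda$ of $G_2$ are the roots of $\det(\alpha\bar D-\lambda\bar L-\bar U)=d^2\alpha\,\chi(\lambda)$, where

$$\chi(\lambda)=(1-\varepsilon^2)\alpha^4-s^3\varepsilon(\lambda\alpha^2+\lambda^2\alpha)-s^6\lambda^2 .$$

With $m=2u-1$,

$$\chi(-1)=(1-\varepsilon^2)m^4+s^3\varepsilon(m^2+m)-s^6.\tag{9}$$

If $\omega>1$ then $|m|<1$, so $\chi(-1)\to m^4-1<0$ as $s\to1$. Since $\chi(\lambda)\to+\infty$ as $\lambda\to-\infty$, there is an eigenvalue below $-1$ when $s$ is close to $1$. Replacing the zero entries of $A$ by a small negative number makes $A$ irreducible and preserves both positive definiteness and $\rho(G_2)>1$. ∎

**Theorem 3.4:** Let $S=C+T$, and let $A$ be SPD with

$$H=\sum_{k=2}^nh_k<1,\qquad h_k=\frac{c_k^2}{1-t_k^2}.$$

Then $\rho(G_1)<1$ for $0<\omega\le5/4$. Every Stieltjes matrix satisfies $H<1$.

**Proof**

Let $A$ be Stieltjes, with $v$ as in Lemma 3.1. For $k\ge2$, rows $k$ and $k+1$ of $Av>0$ give

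$$v_k\ge c_kv_1+t_kv_{k+1}\ge c_kv_1+t_k^2v_k,$$

where the terms in $t_k$ are absent if $k=n$. Hence $h_k\le c_kv_k/v_1$, and the first row gives $H<1$.

Now let $A$ be any SPD matrix with $H<1$. The matrices $I+s(A-I)$, $0\le s\le1$, satisfy the same hypotheses, and $G_1=(1-\omega)I$ at $s=0$. By continuity it suffices to exclude eigenvalues of modulus $1$.

Suppose $G_1e=\lambda e$ with $|\lambda|=1$, and let $\psi_{n+1}$ be the first component of the residual after the sweep. Then $\psi_{n+1}=\lambda p_1$, and $\psi_{k+1}=\psi_k+c_k\delta_k$ for $k\ge2$. Hence

$$\sum_k2c_k\operatorname{Re}(\delta_k^*\psi_k)=|p_1|^2-|\psi_2|^2-\sum_kc_k^2|\delta_k|^2 .$$

Completing the square in $q_k$ gives $|q_k|^2-|t_kq_k+c_k\psi_k|^2\ge-h_k|\psi_k|^2$. Put

$$\tau=t_1^2,\qquad X_k=(\gamma+c_k^2)|\delta_k|^2,\qquad Y=(\gamma+\tau)|\delta_1|^2+(1-\tau)|q_1|^2 .$$

The left side of (7) is zero, so

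$$Z:=|\psi_2|^2+\sum_{k=2}^nX_k+Y\le\sum_{k=2}^nh_k|\psi_k|^2.\tag{10}$$

Here $u\ge4/5$ and $\gamma\ge11/25$. Using $p_1=u\delta_1-t_1q_1$ and the Cauchy–Schwarz inequality, one has for $k\ge2$

$$|\psi_{k+1}-\psi_k|^2=R_kX_k,\qquad|\psi_{n+1}|^2\le RY,\tag{11}$$

$$R_k=\frac{c_k^2}{\gamma+c_k^2}\le\min\Big(\frac{h_k}\gamma,\frac1{1+\gamma}\Big),\qquad R=\frac{u^2}{\gamma+\tau}+\frac\tau{1-\tau}.$$

Note that $u^2/\gamma\le16/11$, and that $u^2\le\gamma+\tau$ when $\tau\ge1/5$. It will be shown that $Z=0$.

*Case 1: $\tau\le1/3$.* As a function of $\tau$, $R$ is convex and is at most $3/2$ at both $0$ and $1/3$. Hence $R\le3/2$.

Put $H_k=\sum_{2\le i<k}h_i$, and let $j\le n$ be the largest index with $H_j\le0.59$. Split $h_j=h'+h''$ with $h'=\min(h_j,0.59-H_j)$, and put $\mu=\sum_{k>j}h_k$. Then $h''+\mu\le0.41$. Write $Z=Z^-+Z^+$ with $Z^-=|\psi_2|^2+\sum_{2\le k<j}X_k$. Summing increments from each end, (11) and Cauchy–Schwarz give

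$$|\psi_k|^2\le(1+H_k/\gamma)Z^-\quad(k\le j),\qquad|\psi_k|^2\le\Big(R+\sum_{i\ge k}R_i\Big)Z^+\quad(k\ge j).$$

In (10), use the first bound for the weights $h_k$ with $k<j$ and for $h'$, and the second bound for the other weights. The coefficient of $Z^-$ is at most

$$\int_0^{0.59}(1+s/\gamma)\,ds<0.986 .$$

The coefficient of $Z^+$ is at most

$$(h''+\mu)R+h''R_j+\mu\,\frac{h''+\mu}\gamma\le0.41\Big[\frac32+\max\Big(\frac1{1+\gamma},\frac{0.41}\gamma\Big)\Big]<0.998 .$$

Thus $Z\le0.998Z$, and $Z=0$.

*Case 2: $\tau>1/3$.* Since $c_2=t_1$, the number $\beta=1-h_2$ satisfies $0<\beta\le1-\tau<2/3$. It follows that $\beta R\le1$. Put $Z'=Z-h_2|\psi_2|^2$, so that $Z'\le\beta\max_{k\ge2}|\psi_k|^2$ by (10). For $k\ge2$,

$$2|\psi_k|\le|\psi_2|+\sum_{i=2}^n|\psi_{i+1}-\psi_i|+|\psi_{n+1}|.\tag{12}$$

Since $R_2\le1$ and $\sum_{i\ge3}R_i\le\beta/\gamma$, Cauchy–Schwarz gives $4|\psi_k|^2\le(1/\beta+1+\beta/\gamma+R)Z'$. Therefore

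$$4Z'\le(2+\beta+\beta^2/\gamma)Z'\le3.7Z'.$$

So $Z'=0$, and hence $Z=0$.

In both cases all $\delta_k$ vanish and $p_1=0$. Thus $Pr=0$ and $Cr=0$, so $(I+T)r=0$ and $e=0$. ∎

The next theorem, together with Theorem 3.2(i), shows that the collapse in Theorem 3.3 comes from combining $C$ with $T$. Its proof decomposes a flow into cycles, a device from Markov chain theory [12]. Cycles with a single ascending arc are the pattern of Varga's consistently ordered $p$-cyclic matrices [3].

**Theorem 3.5:** Let $S=T$ and let $A$ be Stieltjes. Then $\rho(G_2)<1$ for $0<\omega<4-2\sqrt2$.

**Proof**

Take $v$ from Lemma 3.1 and put $g_{kl}=-v_ka_{kl}v_l$ for $k\ne l$. Adjoin a largest index $\infty$ with $g_{k\infty}=g_{\infty k}=v_k(Av)_k$, so that $\sum_{l\ne k}g_{kl}=v_k^2$. Define

$$\sigma_1=\sigma_\infty=0,\qquad\sigma_{k+1}=(1-\sigma_k)g_{k,k+1}/v_{k+1}^2\in[0,1).$$

Multiply row $k$ of $\bar A$ by $(1-\sigma_k)v_k$ and column $l$ by $v_l$. This changes $G_2$ only by a similarity. The new matrix has off-diagonal entries $-f_{kl}$, where $f_{k,k+1}=0$ and

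$$f_{kl}=(1-\sigma_k)g_{kl}+\sigma_{k+1}g_{k+1,l}\qquad(l\ne k,k+1).\tag{13}$$

The last term is absent for $k=n$. Use (13) also for $l=\infty$, and put $f_{\infty l}=g_{\infty l}$. The $k$th row sum of the new matrix is $f_{k\infty}$, so its $k$th diagonal entry is $\sum_{l\ne k}f_{kl}$, with $l=\infty$ included.

Regard $f_{kl}$ as a weight on the arc $k\to l$. Then $f$ is the sum of the following weighted cycles.

* For each pair $k<l$ with $l\ne k+1$, go from $k$ to $l$ either directly, with factor $1-\sigma_k$, or through $k-1$, with factor $\sigma_k$. Return either directly, with factor $1-\sigma_l$, or through $l-1$, with factor $\sigma_l$. The weight is $g_{kl}$ times the two factors.
* For $1<k<n$, take $k\to k-1\to k+1\to k$ with weight $\sigma_kg_{k,k+1}$.

Indeed, the direct arcs, the second arcs of the detours and the ascending arcs of the triangles supply all terms of (13) except $(1-\sigma_k)g_{k,k-1}$. The remaining arcs have the form $k\to k-1$, with total weight

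$$\sigma_k(v_k^2-g_{k,k-1})+\sigma_{k-1}g_{k,k-1}=(1-\sigma_k)g_{k,k-1}.$$

Each of these cycles has length $\ell\in\{2,3,4\}$ and exactly one ascending arc.

The method converges for $\omega\le1$, and $1$ is never an eigenvalue because $\bar A$ is nonsingular. By continuity in $\omega$ and conjugation, it suffices to exclude eigenvalues $e^{i\theta}$ with $0<\theta\le\pi$. Let $x$ be a corresponding eigenvector, and put

$$x_\infty=0,\qquad\kappa=e^{i\theta/2},\qquad m=2u-1,\qquad z=\cos\tfrac\theta2+im\sin\tfrac\theta2 .$$

Multiplying the eigenvalue equation by $\kappa^{-1}x^*$ gives

$$\sum_{k\ne l}f_{kl}\big(z|x_k|^2-\kappa^{\operatorname{sgn}(k-l)}x_k^*x_l\big)=0.\tag{14}$$

A cycle of length $\ell$ contributes its weight times $z\,y^*y-y^*Vy$. Here $y$ is the restriction of $x$ to the cycle, and $V$ is unitary with $V^\ell=\kappa^{\ell-2}I$. For $\ell=2,3,4$ the eigenvalues of $V$ have arguments $j\pi$, $\theta/6+2j\pi/3$ and $\theta/4+j\pi/2$ respectively. None of these lies in the open arc $(\theta/4,\theta/4+\pi/2)$. With $\nu=\sqrt2e^{-i(\theta+\pi)/4}$, it follows that $\operatorname{Re}(\nu\,y^*Vy)\le y^*y$.

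On the other hand, with $X=\cos\frac\theta4+\sin\frac\theta4\in(1,\sqrt2]$,

$$\operatorname{Re}(\nu z)=1+(X-1)\big[1-(1-m)X(X+1)\big].$$

This exceeds $1$ when $m>1/\sqrt2$, that is, when $\omega<4-2\sqrt2$. Every index lies on a cycle of positive weight, so $\nu$ times the left side of (14) has positive real part. This is a contradiction. ∎

**Corollary 3.1** Let $S=T$ or $S=C+T$. On Stieltjes matrices, no $\omega>16/9$ is safe for $G_1$, and no $\omega>4/3$ is safe for $G_2$.

**Proof**

For $0<t<1$, let $A_0$ be the symmetric matrix of order $5$ with unit diagonal whose only nonzero entries above the diagonal are $a_{23}=a_{45}=-t$ and $a_{35}=-(1-t^2)$. Here $C=0$, so the two preconditioners coincide. The vector $x=(0,t,1,t,1)^T$ satisfies $A_0x=0$. By the Perron–Frobenius theorem, $A_0$ is positive semidefinite and $x$ spans its kernel. Formula (6) gives

$$\tfrac12F_{A_0}(x)=\begin{cases}2u-(1-t^2)(1+2t^2)&\text{for }G_1,\\(1-t^2)\big[2u(1+t^2)-1-2t^2\big]&\text{for }G_2.\end{cases}$$

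The first expression is negative at $t=1/2$ if $u<9/16$. The second is negative for $t$ near $1$ if $u<3/4$. The matrices $(1-\varepsilon)A_0+\varepsilon I$ of Lemma 3.3 are Stieltjes and still have $C=0$. ∎

**Corollary 3.2** Let $S=C+T$, let $A$ be SPD with $H<1$, and let $0<\omega<\varphi$. Then $\rho(G_1)<1$ whenever

$$H\Big(\frac1{1-H}+\frac{u^2+H}{\gamma}\Big)<4.\tag{15}$$

**Proof**

Condition (15) persists along the path $I+s(A-I)$, and (10)–(12) require only $\gamma>0$. They give $4Z\le H(1+H/\gamma+R)Z$. Since $\tau\le H$, one has $1+R\le1/(1-H)+u^2/\gamma$. Hence $Z=0$, and the proof ends as in Theorem 3.4. ∎

## 4. Numerical Examples

The figures below are evaluations of (9) and (15).

**Example 4.1** Take the matrix (8) with $s=0.99$, so that $\varepsilon=0.019701$. A negative value of $\chi(-1)$ shows that $G_2$ has an eigenvalue below $-1$.

**Table 2.** Behaviour of the two forms for Example 4.1

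| $\omega$ | $\chi(-1)$ | $G_2$ | $G_1$ (Theorem 3.4) |
|---|---|---|---|
| 1.00 | 0.096 | converges | converges |
| 1.02 | −0.054 | diverges | converges |
| 1.10 | −0.465 | diverges | converges |
| 1.25 | −0.794 | diverges | converges |

Overrelaxation by two per cent already makes the second form diverge, although unpreconditioned SOR converges on this matrix for all $0<\omega<2$.

**Example 4.2** Take $S=C+T$ and the five-point Dirichlet Laplacian on a square mesh, naturally ordered and scaled to unit diagonal. Two of the $c_k$ equal $1/4$, the others vanish, and $t_k\le1/4$. Thus $H\le2/15$. The left side of (15) increases with $\omega$ on $[1,\varphi)$ and is below $3.1$ at $\omega=1.59$. Together with Theorem 3.4, this shows that $G_1$ converges for $0<\omega\le1.59$ on every such mesh.

## 5. Conclusions

The relaxation parameters that are safe for all SPD matrices have been determined exactly, for both forms of the iteration in [6] and for each part of its preconditioner. For the superdiagonal part in the first form, the Ostrowski–Reich constant $2$ is replaced by the golden ratio.

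On Stieltjes matrices with the whole preconditioner, the form that is faster in the experiments of [6] admits no uniform overrelaxation. The other form admits $\omega=5/4$ regardless of order and conditioning. The exact endpoints of the three bracketed entries of Table 1 remain open.
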